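\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\Err}{\operatorname{Err}}

\title{The Error of Discrepancy Based Density Estimation:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $N$ points in $[0,1]^d$ and a partition into rectangles in each of
which the points have small discrepancy, the main theorem of Yang, Su and
Wong bounds the integration error of the associated histogram by
$\theta N^{-1/2}$ times the Hardy--Krause variation of the integrand. That
theorem cannot be proved as stated: it is false for every $d\ge2$, even for
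the partitions returned by their algorithm. We prove it with one extra factor,
the largest number of cells cut by a box anchored at the origin. The factor
is $1$ when $d=1$, and for every partition it is necessary up to a constant
that does not depend on the partition. The proof is a telescoping sum followed
by a count of cells, and it quotes no theorem of Quasi-Monte Carlo integration.
\end{abstract}

\section{Introduction}
A histogram on an adaptive partition is a compact substitute for a large
sample, and one would like to know how much is lost when averages over the
sample are replaced by integrals against the histogram. Yang, Su and Wong
\cite{YSW} refine a partition until the points in every cell pass a test of
uniformity based on star discrepancy. Their main result
\cite[Theorem 3]{YSW}, which also appears as \cite[Theorem 4]{LYW}, asserts
that the loss is then of the Monte Carlo order $N^{-1/2}$, however many cells
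there are.

In this paper we look for the simplest proof of that result. The original
argument applies the Koksma--Hlawka inequality in each cell and adds up the
variations, using a lemma that Hardy--Krause variation is additive over a
partition. The lemma fails when $d\ge2$, and so does the theorem. We therefore
prove the original statement only for $d=1$, and a corrected statement for all
$d$. The closest earlier result is due to Lei, Qu, Shao and Xiong \cite{LQSX},
who obtain the bound multiplied by the total number of cells.
Section~\ref{sec:comp} compares the arguments and gives further credits.

The results are the following.
\begin{itemize}
\item A \emph{short proof} of the bound multiplied by a crossing number
$\kappa$ of the partition, under the original hypotheses
(Theorem~\ref{main}).
\item A \emph{counterexample} to the original statement in every dimension
$d\ge2$ (Theorem~\ref{false}), and a proof that the factor $\kappa$ is
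\emph{sharp} (Theorem~\ref{sharp}).
\item A \emph{lower bound} showing that the algorithm of \cite{YSW} itself
misses the rate $N^{-1/2}$ for a smooth positive density and a linear
integrand (Theorem~\ref{algo}).
\end{itemize}
The whole proof of Theorem~\ref{main} is in Appendices~\ref{pf:lem}
and~\ref{pf:main}. The other proofs serve only to show that the correction
cannot be avoided.

\section{Discrepancy, Variation and the Estimator}
Inequalities between vectors are read coordinatewise, and $|A|$ is the volume
of $A$. Let $X_1,\dots,X_N$ be points of $[0,1)^d$, as a sample from a density
on the cube almost surely is, and let $Q$ be their empirical measure. A
\emph{split} is a partition of $[0,1)^d$ into cells $r_i=[a_i,b_i)$,
$1\le i\le l$. If $r_i$ contains $n_i$ of the points, the estimator and its
error on an integrand $f$ are
\[
\hat p(x)=\sum_{i=1}^l\frac{n_i}{N|r_i|}\mathbf 1\{x\in r_i\},\qquad
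\Err(f)=\Big|\int_{[0,1]^d}f\hat p\,dx-\frac1N\sum_{k=1}^Nf(X_k)\Big|.
\]
We write $\hat P$ for the law with density $\hat p$.

\begin{defn}
The star discrepancy of a cell $r_i$ with $n_i\ge1$ is
\begin{equation}\label{disc}
D_i=\sup_{t\in[a_i,b_i]}\Big|\frac{\#\{k:X_k\in r_i,\ X_k\le t\}}{n_i}
-\frac{|[a_i,t]|}{|r_i|}\Big|\le 1.
\end{equation}
If $n_i=0$ we put $D_i=0$.
\end{defn}
This is the usual star discrepancy of the points after $r_i$ is mapped
affinely onto $[0,1)^d$; closed and half-open test boxes give the same
supremum.

Let $f$ be a real function on a rectangle $[a,b]$. A \emph{grid} is a finite
set $G=G_1\times\dots\times G_d$ with
$\{a_j,b_j\}\subset G_j\subset[a_j,b_j]$. For $t\in G$ with $t_j<b_j$, let
$\delta_jf(t)=f(t)-f(t')$, where $t'$ is the next grid point in direction $j$.
For $t_j=b_j$, let $\delta_jf(t)=f(t)$. Put $w_G=\delta_1\cdots\delta_df$.

\begin{defn}
The Hardy--Krause variation of $f$ is
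\begin{equation}\label{var}
V_{HK}^{[a,b]}(f)=\sup_G\sum_{t\in G\setminus\{b\}}|w_G(t)|.
\end{equation}
The superscript is omitted for the unit cube.
\end{defn}
This is the standard definition \cite{Owen,AD} written as one sum. The terms
with $\{j:t_j<b_j\}=u$ form a Vitali sum on the face
$\{x_j=b_j,\ j\notin u\}$, and Vitali sums increase under refinement, so
\eqref{var} is the sum of the Vitali variations of these faces over
$u\ne\emptyset$.\footnote{In \cite{YSW} the rescaling is printed with
denominators $b_j$ in place of $b_j-a_j$, and the variation with a sum over
proper subsets $u$ in place of nonempty ones. We read both as misprints.
The counterexample of Theorem~\ref{false} works under either reading.}
Integrands are taken to be Borel measurable, which is automatic when the
variation is finite \cite[Theorem 3.1]{APST}.

Let $D^*_{n,d}$ be the infimum of the star discrepancy over $n$-point sets in
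the cube. The statement in \cite{YSW} involves a parameter $\theta>0$ and a
constant $c$ such that $D^*_{n,d}\le c\sqrt{d/n}$ for all $n,d$. (Such a
constant exists by \cite{HNWW}; it is needed only to formulate the
hypothesis.) The hypothesis is that each cell with $n_i\ge1$ satisfies
\begin{equation}\label{cond}
D_i\le\alpha_iD^*_{n_i,d},\qquad
\alpha_i=\sqrt{\frac{N}{n_id}}\,\frac{\theta}{c},
\end{equation}
and the asserted conclusion is
\begin{equation}\label{claim}
\Err(f)\le\frac{\theta}{\sqrt N}\,V_{HK}(f).
\end{equation}
By the choice of $c$, condition \eqref{cond} implies the weaker condition
\begin{equation}\label{work}
n_iD_i\le\theta\sqrt N,
\end{equation}
which is the one used in practice \cite{YSW,LYW,LQSX}.

\section{Theoretical Results}
One lemma is needed. It is the Koksma--Hlawka inequality for two measures,
due to G\"otz \cite{Gotz}, and we prove it directly from \eqref{var}.

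\begin{lem}\label{tele}
If $\mu,\nu$ are Borel probability measures on $[a,b]$ and
$V_{HK}^{[a,b]}(f)<\infty$, then
\[
\Big|\int f\,d\mu-\int f\,d\nu\Big|\le V_{HK}^{[a,b]}(f)
\sup_{t\in[a,b]}\big|\mu([a,t])-\nu([a,t])\big|.
\]
\end{lem}

\begin{defn}
The box $[0,t]$ \emph{cuts} a cell if it meets the cell without containing it.
The set of cut cells and the \emph{crossing number} of the split are
\[
C(t)=\{i:a_i\le t,\ b_i\not\le t\},\qquad
\kappa=\max_{t\in[0,1]^d}\#C(t).
\]
\end{defn}
A split of an interval has $\kappa=1$. A mesh of $q^d$ cells has
$\kappa=q^d-(q-1)^d$. For $d\ge2$, a split into $l$ parallel slabs has
$\kappa=l$.

The corrected theorem holds for arbitrary points and an arbitrary split.

\begin{thm}\label{main}
If $V_{HK}(f)<\infty$, then
\begin{equation}\label{general}
\Err(f)\le\frac{V_{HK}(f)}{N}\max_{t\in[0,1]^d}\sum_{i\in C(t)}n_iD_i.
\end{equation}
In particular, under \eqref{cond}, or merely under \eqref{work},
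\begin{equation}\label{correct}
\Err(f)\le\kappa\,\frac{\theta}{\sqrt N}\,V_{HK}(f).
\end{equation}
\end{thm}

\begin{cor}\label{cor}
For $d=1$, \eqref{cond} implies \eqref{claim}, as stated in \cite{YSW}. For
every $d$, \eqref{claim} holds provided that
\begin{equation}\label{budget}
\sum_{i\in C(t)}n_iD_i\le\theta\sqrt N\qquad\text{for all }t\in[0,1]^d.
\end{equation}
\end{cor}

\begin{rem}
Applying Lemma~\ref{tele} in each cell separately gives, under \eqref{work},
\[
\Err(f)\le\sum_{i=1}^l\frac{n_i}{N}D_iV_{HK}^{[a_i,b_i]}(f)
\le\frac{\theta}{\sqrt N}\sum_{i=1}^lV_{HK}^{[a_i,b_i]}(f).
\]
The argument of \cite{YSW} is valid up to this point. Its last step replaces
the sum by $V_{HK}(f)$, using \cite[Lemma 3.1]{YSW}. But $f(x)=x_1$ has
variation $1$ on the cube and also on every slab $\{s\le x_2\le s'\}$, so for
$l$ such slabs the sum is $l$. Additivity is a property of the \emph{Vitali}
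variation; see \cite[Lemma 1]{Owen} and \cite[equation (23)]{AD}.
\end{rem}

The same slabs refute the original theorem.

\begin{thm}\label{false}
Let $d\ge2$, $\theta>0$ and $f(x)=x_1$, and let $X_1,X_2,\dots$ be i.i.d.\
with density $p(x)=2x_1$. Almost surely there is, for each
$N\ge4c^2d/\theta^2$, a split into parallel slabs with all $n_i\ge1$ that
satisfies \eqref{cond}, and along these splits $\Err(f)\to1/6$. Hence
\eqref{claim} fails for all large $N$.
\end{thm}

Slabs are not exceptional: the loss of a factor of order $\kappa$ occurs for
every split.

\begin{thm}\label{sharp}
For every split there is an $f$ with $V_{HK}(f)=1$ such that:
\begin{itemize}
\item[(a)] for each $K<\kappa$, some point set and some $\theta$ satisfy
\eqref{work} and give $\Err(f)>K\theta/\sqrt N$;
\item[(b)] some point set and some $\theta$ satisfy \eqref{cond} and give
$\Err(f)\ge\frac{\kappa}{4c\sqrt d}\,\theta/\sqrt N$.
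\end{itemize}
In both cases all $n_i\ge1$.
\end{thm}

\section{Computational Aspects}
One might hope that \eqref{claim} survives for the splits that are actually
computed. Algorithm 1 of \cite{YSW} has an integer parameter $m\ge2$. It starts
from the cube and, as long as some cell $[a,b)$ violates \eqref{cond}, divides
that cell along one of the hyperplanes
\begin{equation}\label{cuts}
x_j=a_j+(b_j-a_j)k/m,\qquad 1\le j\le d,\quad 1\le k<m.
\end{equation}
The version in \cite{LYW} tests \eqref{work} instead. Both choose the
hyperplane by a maximum gap rule. The next result holds however it is chosen.

\begin{thm}\label{algo}
Fix $d\ge2$, $m\ge2$ and $\theta>0$. Let $f(x)=x_1+\dots+x_d$, so that
$V_{HK}(f)=d$, and let the sample be i.i.d.\ with density $p$ proportional to
$e^{f}$ on the cube. There is $\gamma>0$ such that, with probability tending
to $1$, the algorithm terminates and its output satisfies
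$\Err(f)\ge\gamma\rho_N$, where
\[
\rho_N=\begin{cases}
(N^{-1}\log N)^{4/(3d+2)}&\text{if it tests \eqref{cond}},\\
N^{-1/(d+1)}&\text{if it tests \eqref{work}}.
\end{cases}
\]
In both cases $\sqrt N\rho_N\to\infty$.
\end{thm}

\begin{rem}
Let $P$ be the law with density $p$. The sample mean of $f$ is within
$O(N^{-1/2})$ of $\int fp\,dx$ in probability, and
\[
\int f\,(p-\hat p)\,dx=\sum_{j=1}^d\int_0^1(\hat P-P)(\{x_j\le s\})\,ds.
\]
So in Theorem~\ref{algo} the supremum of $|\hat P(A)-P(A)|$ over rectangles
$A$ is also at least of order $\rho_N$. The uniform rate $N^{-1/2}$ of
\cite[Corollary 3.1]{YSW} therefore fails as well when $d\ge2$.
\end{rem}

\begin{rem}
Condition \eqref{budget} can be met whenever $\theta\sqrt N\ge d$ and no two
points share a coordinate. Divide each axis so that every slab holds at most
$\theta\sqrt N/d$ points, and take the resulting mesh, allowing empty cells.
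The cells in $C(t)$ lie in at most $d$ slabs, and $D_i\le1$. This mesh has on
the order of $N^{d/2}$ cells, so it shows feasibility only.
\end{rem}

\section{Comparisons}\label{sec:comp}
\textbf{1)} The argument of \cite{YSW} quotes the Koksma--Hlawka inequality,
transfers it to sub-rectangles by a quoted invariance of the variation, and
ends with the additivity lemma (which is also stated in \cite[Lemma 1]{SX}).
Our proof never rescales or subdivides the variation. Its only outside
ingredients are the strong law of large numbers and the Glivenko--Cantelli
theorem.

\textbf{2)} Lei, Qu, Shao and Xiong \cite[Section 2.2]{LQSX} decompose an
anchored box along the cells, bound each of the $l$ pieces by
$\theta/\sqrt N$, and quote the Koksma--Hlawka inequality. This gives
\eqref{correct} with $l$ in place of $\kappa$. Appendix~\ref{pf:main} uses the
same decomposition and discards the cells that are not cut, a standard device
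in geometric discrepancy, for example for jittered sampling \cite{Mat}. This
step recovers the original constant for $d=1$ and makes the bound sharp. We
are not aware of an earlier counterexample to \eqref{claim}.

\textbf{3)} The telescoping in Lemma~\ref{tele} is the Abel summation behind
the classical proofs of the Koksma--Hlawka inequality \cite{KN} and behind
\cite{Gotz}. Viewing the integrand as a combination of indicators is also the
approach of Harman \cite{Har} and of Pausinger and Svane \cite{PS}.
Aistleitner and Dick \cite{AD} treat general measures through a Jordan
decomposition of $f$ and a signed measure associated with $f$. Here both
measures are first taken to be finitely supported. The summation is then an
exact finite identity, and neither a decomposition of $f$ nor any discussion
of its continuity is required.

\section{Conclusion and Future Work}
The bound of \cite{YSW} is correct in dimension one. In higher dimensions it
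must be multiplied by the crossing number, and it then has an elementary
proof. Two questions are left open: 1) What is the exact rate of the algorithm
for smooth densities? Theorem~\ref{algo} gives only a lower bound. 2) How few
cells can a binary partition have if its histogram satisfies \eqref{claim}
for all $f$?

\begin{thebibliography}{99}
\bibitem{AD} C. Aistleitner and J. Dick. Functions of bounded variation,
signed measures, and a general Koksma--Hlawka inequality. \emph{Acta Arith.}
167, 2015. arXiv:1406.0230.
\bibitem{APST} C. Aistleitner, F. Pausinger, A. M. Svane and R. F. Tichy. On
functions of bounded variation. arXiv:1510.04522.
\bibitem{Gotz} M. G\"otz. Discrepancy and the error in integration.
\emph{Monatsh. Math.} 136, 2002.
\bibitem{Har} G. Harman. Variations on the Koksma--Hlawka inequality.
\emph{Unif. Distrib. Theory} 5, 2010.
\bibitem{HNWW} S. Heinrich, E. Novak, G. W. Wasilkowski and H. Wo\'zniakowski.
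The inverse of the star-discrepancy depends linearly on the dimension.
\emph{Acta Arith.} 96:279--302, 2001.
\bibitem{KN} L. Kuipers and H. Niederreiter. \emph{Uniform Distribution of
Sequences}. Wiley, 1974.
\bibitem{LQSX} Z. Lei, L. Qu, S. Shao and Y. Xiong. Density estimation via
mixture discrepancy and moments. arXiv:2504.01570.
\bibitem{LYW} D. Li, K. Yang and W. H. Wong. Density estimation via
discrepancy based adaptive sequential partition. \emph{NIPS}, 2016.
arXiv:1404.1425.
\bibitem{Mat} J. Matou\v sek. \emph{Geometric Discrepancy}. Springer, 1999.
\bibitem{Owen} A. B. Owen. Multidimensional variation for quasi-Monte Carlo.
In \emph{Contemporary Multivariate Analysis and Design of Experiments}. World
Scientific, 2005.
\bibitem{PS} F. Pausinger and A. M. Svane. A Koksma--Hlawka inequality for
general discrepancy systems. \emph{J. Complexity} 31:773--797, 2015.
\bibitem{Sch} W. M. Schmidt. Irregularities of distribution VII. \emph{Acta
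Arith.} 21:45--50, 1972.
\bibitem{SX} S. Shao and Y. Xiong. SPADE: Sequential-clustering particle
annihilation via discrepancy estimation. arXiv:2005.05129.
\bibitem{YSW} K. Yang, H. Su and W. H. Wong. Density estimation via
discrepancy. arXiv:1509.06831.
\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{tele}}\label{pf:lem}
\begin{proof}
For any grid $G$ and $x\in G$, telescoping in each coordinate gives
\[
f(x)=\sum_{t\in G}w_G(t)\,\mathbf 1\{x\le t\}.
\]
In particular $|f|\le|f(b)|+V_{HK}^{[a,b]}(f)$. If $\mu$ and $\nu$ have finite
supports, choose $G$ containing both and integrate:
\[
\int f\,d\mu-\int f\,d\nu
=\sum_{t\in G}w_G(t)\big(\mu([a,t])-\nu([a,t])\big).
\]
The term $t=b$ vanishes, so the inequality follows from \eqref{var}.

In general, apply this case to the empirical measures of $M$ independent
draws from $\mu$ and from $\nu$, and let $M\to\infty$. Almost surely the
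integrals of the bounded function $f$ converge (strong law of large numbers)
and the distribution functions converge uniformly (Glivenko--Cantelli theorem
in $\mathbb R^d$) to those of $\mu$ and $\nu$.
\end{proof}

\subsection{Proof of Theorem \ref{main} and Corollary \ref{cor}}
\label{pf:main}
\begin{proof}
Both $\hat P$ and $Q$ give $r_i$ the mass $n_i/N$. So a cell contained in
$[0,t]$, or disjoint from it, contributes nothing to $(\hat P-Q)([0,t])$. A
cut cell meets $[0,t]$ in $r_i\cap[a_i,\min(t,b_i)]$, so by \eqref{disc} it
contributes at most $n_iD_i/N$ in absolute value. Hence
\[
\big|\hat P([0,t])-Q([0,t])\big|\le\frac1N\sum_{i\in C(t)}n_iD_i,
\]
and Lemma~\ref{tele} gives \eqref{general}. Under \eqref{work} the sum has at
most $\kappa$ terms, each at most $\theta\sqrt N$, which gives
\eqref{correct}. For $d=1$, only the cell containing $t$ can be cut, so
$\kappa=1$. Finally, \eqref{general} and \eqref{budget} give \eqref{claim}.
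\end{proof}

\subsection{Proof of Theorem \ref{false}}
\begin{proof}
Almost surely the second coordinates of the points are distinct. Divide the
cube perpendicularly to the second axis into $N$ slabs holding one point each;
this is a binary partition. We have $D^*_{1,d}\ge1/2$, because a marginal
distribution function of a single point jumps by $1$ while the uniform one is
continuous. Thus
\[
\alpha_iD^*_{1,d}\ge\frac{\theta}{2c}\sqrt{\frac Nd}\ge1\ge D_i,
\]
and \eqref{cond} holds. Since $\hat p$ depends only on $x_2$, we have
$\int x_1\hat p\,dx=1/2$. The sample mean of $f$ tends almost surely to
$\int_0^12s^2\,ds=2/3$. So $\Err(f)\to1/6$, whereas the right side of
\eqref{claim} is $\theta/\sqrt N$.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}
\begin{proof}
Choose $t$ with $\#C(t)=\kappa$. Since $\kappa\ge\#C(0)=1$, we have
$t\ne(1,\dots,1)$. Increase slightly each coordinate of $t$ that is less than
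$1$. This leaves $C(t)$ unchanged, and every cut cell now has positive volume
both inside and outside $[0,t]$. Let $f=\mathbf 1_{[0,t]}$. On any grid, $w_G$
is the indicator of the largest grid point $\le t$, so $V_{HK}(f)=1$.

(a) Let $\varepsilon>0$ be small and rational. Using fine regular grids, put
$n$ points in every cell so that $D_i\le\varepsilon^2$ and $\varepsilon n$ is
an integer. In each cut cell, move $\varepsilon n$ points from the part outside
$[0,t]$ to the part inside; there are enough of them if $\varepsilon$ is
small. Now $D_i\le\varepsilon+\varepsilon^2$, so \eqref{work} holds with
$\theta\sqrt N=n(\varepsilon+\varepsilon^2)$. Every cut cell has an excess of
at least $n(\varepsilon-\varepsilon^2)$ points in $[0,t]$, so
\[
\Err(f)\ge\frac{\kappa n(\varepsilon-\varepsilon^2)}{N}
=\kappa\,\frac{1-\varepsilon}{1+\varepsilon}\,\frac{\theta}{\sqrt N}.
\]

(b) Take one point in each cell, so that $N=l$, and let
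$\theta=2c\sqrt{d/N}$. Then $\alpha_i=2$, and \eqref{cond} holds wherever the
points lie, since $D^*_{1,d}\ge1/2$. Place the points of the cut cells either
all inside $[0,t]$ or all outside. The two choices give the same $\hat p$, and
sample means of $f$ that differ by $\kappa/N$. For one of them,
$\Err(f)\ge\kappa/(2N)=\frac{\kappa}{4c\sqrt d}\,\theta/\sqrt N$.
\end{proof}

\subsection{Proof of Theorem \ref{algo}}
We use two classical results. \emph{Bernstein's inequality}: if $\bar Y$ is
the mean of $N$ independent copies of $Y$ and $|Y-\mathbf EY|\le M$, then for
$u>0$
\[
\Pr\big(|\bar Y-\mathbf EY|\ge u\big)\le
2\exp\Big(-\frac{Nu^2}{2\operatorname{var}Y+2Mu/3}\Big).
\]
\emph{Schmidt's theorem} \cite{Sch}: $D^*_{n,2}\ge c_0\log(2n)/n$ for all
$n\ge1$, with an absolute constant $c_0>0$. By projection the same bound holds
for $D^*_{n,d}$ when $d\ge2$.

\begin{proof}
Let $N$ be large and $L=\log N$. The constants in $\lesssim$ and $\gtrsim$,
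and the positive constants $\gamma_1,\gamma_2$, depend only on
$d,m,\theta,c$. The density $p$ is Lipschitz and lies between two positive
constants. For a cell $r$, write $v$ for its volume, $h$ for its longest side,
$n$ for its number of points and $D$ for its discrepancy. Note that
$v\le h^d\le h^2$.

\emph{Step 1: discrepancy of an arbitrary cell.} With probability tending to
$1$, every rectangle $A$ in the cube satisfies
\begin{equation}\label{conc}
N|Q(A)-P(A)|\lesssim\sqrt{N|A|L}+L.
\end{equation}
For the at most $(N+1)^{2d}$ rectangles with corners in $N^{-1}\mathbb Z^d$,
this follows from Bernstein's inequality and a union bound. Any other $A$ lies
between two such rectangles (the inner one possibly empty) whose volumes are
within $2d/N$ of $|A|$, which gives \eqref{conc} in general. We work on this
event in Steps 1 and 2.

If $A\subset r$, then $\big|P(A)-P(r)|A|/v\big|\lesssim vh$, since $p$ is
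Lipschitz. Applying \eqref{conc} to $A$ and to $r$, we find that every cell
satisfies
\begin{equation}\label{upper}
n\lesssim Nv+L,\qquad nD\lesssim Nvh+\sqrt{NvL}+L.
\end{equation}

\emph{Step 2: the final cells are not small.} Under either test, a cell that
gets divided violates \eqref{cond}. By Schmidt's theorem it has
$n^{3/2}D\gtrsim\sqrt N\log(2n)$. Since $D\le1$, this forces
$n\gtrsim N^{1/3}$. Hence $\log(2n)\gtrsim L$ and
$Nv\gtrsim n\gtrsim N^{1/3}$, and the terms $+L$ in \eqref{upper} can be
dropped. Each division multiplies the volume by at most $1-1/m$, so the lower
bound on $v$ also shows that the algorithm terminates. For a divided cell,
\[
\sqrt N\,L\lesssim\sqrt n\cdot nD\lesssim(Nv)^{3/2}h+Nv\sqrt L.
\]
Thus $v^{3/2}h\gtrsim L/N$ or $v^2\gtrsim L/N$. Since $v^{1/2}\le h$, in
either case
\begin{equation}\label{size1}
v^{3/2}h\gtrsim L/N.
\end{equation}
If the test is \eqref{work}, a divided cell also has
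$\sqrt N\lesssim Nvh+\sqrt{NvL}$. Thus $vh\gtrsim N^{-1/2}$ or
$v\gtrsim1/L$. Since $v\le h$, in either case
\begin{equation}\label{size2}
vh\gtrsim N^{-1/2}.
\end{equation}
A final cell is either the whole cube or a child of a divided cell, and a
child has at least $1/m$ of its parent's $v$ and $h$. So the final cells
satisfy \eqref{size1}, and also \eqref{size2} if the test is \eqref{work}.
Using $v\le h^d\le h^2$, we conclude that every final cell has
\begin{equation}\label{leaf}
vh^2\ge\gamma_1L/N,\qquad h^2\gtrsim\rho_N.
\end{equation}

\emph{Step 3: the biases of the cells add up.} Fix a nonrandom split with
volumes $v_i$, longest sides $h_i$ and centres $z_i$. Put
$B=\sum_iv_ih_i^2$, and let $g(x)=f(x)-f(z_i)$ for $x\in r_i$. As $f$ is
linear, $\Err(f)=|N^{-1}\sum_kg(X_k)|$. Conditionally on $X_1\in r_i$, each
coordinate of $X_1$ has density proportional to $e^u$ on an interval of some
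length $s\le1$. Its mean exceeds the midpoint by
\[
\frac{2\int_0^{s/2}u\sinh u\,du}{\int_{-s/2}^{s/2}e^u\,du}
\ge\frac{s^3/12}{2s}=\frac{s^2}{24}.
\]
Hence $\mathbf Eg(X_1)\gtrsim B$. Also $|g|\le dh_i/2$ on $r_i$, so
$\mathbf Eg(X_1)^2\lesssim B$. Bernstein's inequality with
$u=\mathbf Eg(X_1)/2$ and $M=d$ shows that $\Err(f)\gtrsim B$, except with
probability at most $2e^{-\gamma_2NB}$.

At most $(4md)^l$ splits with $l$ cells arise from divisions of the form
\eqref{cuts}: there are at most $4^l$ binary trees with $l$ leaves, and fewer
than $md$ choices at each inner node. If all cells of such a split satisfy the
first inequality in \eqref{leaf}, then $NB\ge\gamma_1lL$. So
$\Err(f)\gtrsim B$ holds for all these splits simultaneously, except with
probability at most
\[
2\sum_{l\ge1}\big(4md\,N^{-\gamma_1\gamma_2}\big)^l\longrightarrow0.
\]
By Step 2, with probability tending to $1$ the output is one of these splits
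and has $B\ge\min_ih_i^2\gtrsim\rho_N$.
\end{proof}
\end{document}
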